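# WHEN ROBUSTNESS TO INDEPENDENT GROSS ERRORS COSTS NO EFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies parametric estimation when gross errors overwrite some, but not all, components of an observation. The positions and values of the errors are arbitrary but independent of the clean data. We characterize the regular models in which robustness against $O(N^{1/2})$ such errors costs no asymptotic efficiency. For the Gaussian model with unknown mean and covariance there is a sharp threshold. Suppose that, throughout the parameter space, every block of components that may be overwritten has a squared canonical correlation above 1/2 with the remaining ones. Then one estimator is root-$N$ consistent for every contamination fraction below one, and is asymptotically equivalent to maximum likelihood on the clean sample whenever the fraction tends to zero. If some block falls below 1/2, then $o(N^{1/2})$ errors destroy the root-$N$ consistency of every efficient estimator. We also solve Hampel's problem for the partial influence function of a conditional model, under a rank condition, and find the same threshold for the influence functional of Gaussian ARMA models.

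JEL No. C13

Keywords: M-estimators, Partial influence function, Cellwise outliers, Efficiency.

## 1. Introduction

The theory of optimal robust estimation is built around a trade-off. An efficient estimator has an influence function proportional to the likelihood score, which is usually unbounded, and so protection against gross errors has to be paid for with variance. Hampel (1968) found the smallest price for a scalar parameter. His result was extended by Krasker and Welsch (1982), Hampel et al. (1986), Peracchi (1988), who allows arbitrary metrics for efficiency and sensitivity, and Rieder (1994). The familiar ways around the trade-off ask for less protection. The shrinking Hellinger neighborhoods associated with Beran (1977) leave room for only a bounded number of gross errors. Efficient estimators with a high breakdown point [Gervini and Yohai (2002)] keep the bias finite, but need not keep it of the order of the sampling error.

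Peracchi (1988) also introduced the partial influence function (PIF), which measures the bias caused when the response is overwritten and the regressors are left intact. The same mechanism, in which part of an observation is replaced by a value unrelated to the clean data, underlies the standard model of cellwise outliers [Alqallaf et al. (2009)] and the model of independent replacement outliers in time series [Martin and Yohai (1986)]. There are now many estimators designed for such errors [see Hubert, Raymaekers and Rousseeuw (2026)], some with provably bounded influence [Centofanti, Hubert and Rousseeuw (2026), Ghosh, Agostinelli and Basu (2026)]. To our knowledge, however, the price of this kind of robustness has not been determined. The optimal estimators of Künsch (1984) bound the score itself, which is a stronger constraint. The solution proposed by Peracchi for the PIF turns out not to be optimal.

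We show that the price can be zero, and we determine when. For any regular parametric model, an orthogonality condition is necessary and sufficient for the existence of an efficient estimator that is unaffected, to first order, by $O(N^{1/2})$ independent gross errors.

Our main result concerns the Gaussian model with unknown mean and covariance, and is not confined to shrinking neighborhoods. Suppose that each block of components exposed to errors has a squared canonical correlation above 1/2 with the rest, at all parameter values. Then one estimator is root-$N$ consistent at every contamination fraction below one. When the fraction tends to zero, however slowly, it is equivalent to the maximum likelihood (ML) estimator that would have been computed from the clean data. If one block is below 1/2, every efficient estimator can be deprived of root-$N$ consistency by $o(N^{1/2})$ errors. For errors in single cells, the condition says that every variance inflation factor exceeds two.

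For conditional models satisfying a rank condition we also solve Hampel's problem explicitly, in arbitrary metrics. This gives closed formulas for the efficiency loss in Gaussian regression below the threshold. Finally, we obtain the same threshold for the influence functional of Gaussian ARMA models.

Several ingredients have antecedents. Moment functions that eliminate a nuisance distribution entering linearly appear in Bickel (1982) and Bonhomme (2012), and Vandekerkhove (2011) treats a contaminated regression as a semi-parametric mixture. Duality arguments for influence functions are standard [Rieder (1994)]. Our scores come from repeated Gaussian integration by parts, as in Stein's (1981) identity. It is known that the information on a mixing proportion becomes infinite when one normal component has twice the variance of the other [Chen and Li (2009), Cai, Jeng and Jin (2011)], and the constant 1/2 has the same origin. That correlation helps to detect outlying cells is stressed by Raymaekers and Rousseeuw (2023).

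Section 2 describes the contamination model and Section 3 the PIF. Section 4 contains the main results. Conditional models and time series are taken up in Section 5, and Section 6 discusses limitations. Proofs are collected in the Appendix.

We write $E_\theta$ for expectation under $F_\theta$, $\|x\|$ for the Euclidean norm, and $\|x\|_B=(x'Bx)^{1/2}$ for a positive definite (p.d.) matrix $B$. The complement of a set $S$ of components is always denoted by $T$. The marginal distribution and density of $z_T$ are $F_T$ and $f_T$.

## 2. The statistical model and the class of contaminations

The clean observations, or rows, $z_1^*,\dots,z_N^*$ are i.i.d. vectors in $\mathbb R^m$ with distribution $F_\theta$, where $\theta$ lies in an open set $\Theta\subset\mathbb R^p$. The model is assumed to be regular in the following sense. Distinct parameters give distinct distributions, and these have positive densities $f(z,\theta)$ with respect to a $\sigma$-finite measure. The map $\theta\mapsto f(\cdot,\theta)$ is twice continuously differentiable in $L^1$, with first derivative $sf$. The map $\theta\mapsto sf^{1/2}$ is continuous in $L^2$, and $J(\theta)=E_\theta ss'$ is p.d. We put $s_+=(1,s')'$.

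Let $\mathcal S$ be a given non-empty family of non-empty proper subsets of $\{1,\dots,m\}$, called patterns. A contamination $c$ selects a fraction $\varepsilon(c)$ of the rows. To each selected row it assigns a pattern $S\in\mathcal S$ and a value $\xi\in\mathbb R^S$, and replaces $z_n^*$ by $z_n=(\xi,z^*_{n,T})$. For the other rows $z_n=z_n^*$. The rows, patterns and values are arbitrary, unknown and non-random.

We also allow $c$ to alter up to $N^\kappa$ rows afterwards, by any measurable rule, possibly depending on the data. Here $\kappa<1/2$ is fixed. These stray rows are not counted in $\varepsilon(c)$.

Consider sequences $(\theta_N,c_N)$ with $\theta_N$ in a compact subset of $\Theta$, and the expansion

$$N^{1/2}(\hat\theta-\theta_N)=N^{-1/2}\sum_{n=1}^N J(\theta_N)^{-1}s(z_n^*,\theta_N)+o_p(1).\tag{1}$$

The estimator on the left is computed from the contaminated sample. The right side is the usual expansion of the ML estimator computed from the clean one.

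DEFINITION 1: $\hat\theta$ is a *local oracle estimator* if (1) holds along every sequence with $\varepsilon(c_N)=O(N^{-1/2})$. It is an *oracle estimator* if (1) holds along every sequence with $\varepsilon(c_N)\to0$, and $N^{1/2}(\hat\theta-\theta_N)=O_p(1)$ along every sequence with $\limsup\varepsilon(c_N)<1$.

Since all sequences are allowed, these properties are uniform in $c$. By conditioning, they extend to random contaminations whose rows, patterns and values are independent of the clean sample.

DEFINITION 2: $\hat\theta$ is *efficient* at $\theta$ if (1) holds for $\theta_N=\theta$ without contamination. It is *fragile* at $\theta$ if $N^{1/2}\|\hat\theta-\theta\|\to\infty$ in probability along some sequence of contaminations with $o(N^{1/2})$ selected rows and no stray rows.

## 3. The partial influence function and related concepts

Fix $\theta$ and consider an M-estimator with a bounded score $\eta$, normalized so that

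$$E_\theta\,\eta=0,\qquad E_\theta\,\eta s'=I_p.\tag{2}$$

Its influence function is $\eta$. Its PIF for the pattern $S$ is

$$\eta_S(\xi)=\int\eta(\xi,z_T)\,dF_T(z_T),$$

by Proposition 5 of Peracchi (1988). The cellwise influence function of Alqallaf et al. (2009) is the sum of the PIFs of the single cells.

Given p.d. matrices $Q$ and $B$, Hampel's problem for the PIF has the value

$$V(\gamma)=\inf\Big\{E_\theta\|\eta\|_Q^2:\ \eta\text{ bounded, (2) holds, }\max_{S\in\mathcal S}\sup_\xi\|\eta_S(\xi)\|_B\le\gamma\Big\}.\tag{3}$$

Under (2),

$$E_\theta\|\eta\|_Q^2=\operatorname{trace}(QJ^{-1})+E_\theta\|\eta-J^{-1}s\|_Q^2.\tag{4}$$

The question is therefore how well $J^{-1}s$ can be approximated in $L^2(F_\theta)$. A bound on $\eta$ is preserved under $L^2$ limits, which is the source of the classical trade-off. A bound on $\eta_S$ need not be preserved.

DEFINITION 3: A bounded measurable function $\phi$ is *blind* at $\theta$ if $\phi_S\equiv0$ for all $S\in\mathcal S$. A *blind family* is a function $\psi(z,\theta)$ such that $\theta\mapsto\psi(\cdot,\theta)$ is continuously differentiable in the sup-norm, and both $\psi(\cdot,\theta)$ and $(\partial/\partial\theta)\psi(\cdot,\theta)$ are blind at $\theta$, for every $\theta$.

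A blind score has mean zero on every selected row, whatever value has been inserted. This turns an infinitesimal property into a global one.

PROPOSITION 1: An oracle estimator exists if the following conditions hold.

(A) For any $\theta_1\ne\theta_2$ there is a function $\phi$, blind at both points, with $E_{\theta_1}\phi>0\ge E_{\theta_2}\phi$.

(B) For each $\theta$, the functions $\psi(\cdot,\theta)$ obtained from blind families are dense in $L^2(F_\theta)$.

The estimator is an M-estimator with a bounded blind score, chosen from a fixed sequence according to an estimate of $\varepsilon(c)$.

## 4. Efficient robust estimators

We begin with an arbitrary regular model. Call $h\in L^2(F_\theta)$ a *contamination score* at $\theta$ if

$$h\,F_\theta=\sum_{S\in\mathcal S}\nu_S\otimes F_T\tag{5}$$

for some finite signed measures $\nu_S$ on $\mathbb R^S$. Only the sum is required to have a square integrable density.

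PROPOSITION 2: For a regular model and any family of patterns, the following are equivalent.

(a) At every $\theta$, $E_\theta\,sh=0$ for all contamination scores $h$.

(b) At every $\theta$, $V(\gamma)=\operatorname{trace}(QJ^{-1})$ for all $\gamma>0$.

(c) A local oracle estimator exists.

In particular, whether there is a trade-off does not depend on $Q$ or $B$. If whole rows could be replaced, every $h$ would be a contamination score and (a) would fail. With proper patterns there may be no contamination score other than zero.

Now let $F_\theta=N(\mu,\Sigma)$ with $\theta=(\mu,\vartheta)$, where $\Sigma=\Sigma(\vartheta)$ is p.d. and smooth in $\vartheta$, and the model is regular. This covers both unrestricted and structured covariance matrices. Let $\rho_S(\theta)$ be the largest canonical correlation between $z_S$ and $z_T$. The next result is the main one.

PROPOSITION 3: In the Gaussian model, for any family of patterns:

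(i) If $\rho_S^2(\theta)>1/2$ for all $S\in\mathcal S$ and all $\theta\in\Theta$, an oracle estimator exists. Moreover $V(0)=\operatorname{trace}(QJ^{-1})$.

(ii) If $\rho_S^2(\theta)<1/2$ for some $S\in\mathcal S$, every estimator that is efficient at $\theta$ is fragile at $\theta$.

(iii) If $\Theta$ is open in the space of all pairs $(\mu,\Sigma)$, the condition in (i) is necessary and sufficient for the existence of an oracle estimator, and also for that of a local oracle estimator.

Part (ii) applies to all estimators, not only M-estimators. By (iii), if efficiency is compatible with immunity to $O(N^{1/2})$ errors, then it is compatible with immunity to $o(N)$ errors.

The patterns may be large. If $\Sigma_{jk}=r^{|j-k|}$ with $r^2>1/2$, every non-empty proper subset contains a component adjacent to one outside it. Thus (i) applies in a neighborhood of this matrix even when all but one of the cells in a row may be overwritten. The simulation design with $r=-0.9$ in Raymaekers and Rousseeuw (2023) has this form.

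In the fully independent model of Alqallaf et al. (2009), each cell is replaced with probability $\varepsilon_N$. Let $\mathcal S$ consist of all sets of at most $q<m$ cells. The number of rows with more than $q$ errors is $O_p(N\varepsilon_N^{q+1})$. If $\varepsilon_N=O(N^{-b})$ with $b>1/(2q+2)$, these can be treated as stray rows for a suitable $\kappa$, and (1) holds under the condition in (i). For $q=1$ this covers every $b>1/4$, and requires only that each variable have $R^2>1/2$ in its regression on the others.

The proof of (i) rests on one operator. If $v$ is a direction in which only $z_T$ moves, then $u\mapsto f_T\,\partial_v(u/f_T)$ annihilates every measure $\nu_S\otimes F_T$. Operators of this kind have scalar commutators, so a product of their powers annihilates all patterns at once. The transpose of the product generates blind scores. When $\rho_S^2>1/2$, the direction $v$ can be chosen so that the operator is injective on a space containing all $hf$ with $h\in L^2(F_\theta)$. The blind scores are then dense.

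## 5. Some extensions

Consider first the setting in which the PIF was introduced. Let $z=(y,x)$, where only $y$ is exposed to errors, and

$$F_\theta(dz)=f(y|x,\theta)\,\lambda(dy)\,H(dx).$$

The distribution $H$ of the regressors is given and does not depend on $\theta$. Write $\bar\eta(y)=E_H\,\eta(y,x)$ for the PIF. The solution depends on the harmonic mean of the conditional densities,

$$w(y)=\big[E_H\,f(y|x,\theta)^{-1}\big]^{-1},\qquad W=\int w\,d\lambda\le1,$$

with $w(y)=0$ when the expectation is infinite. Let $\Pi$ be the projection, in the metric of $Q$, onto the ellipsoid $\{u:\|u\|_B\le\gamma\}$.

PROPOSITION 4: Suppose that $(b's_+)f$ is a function of $y$ alone only for $b=0$. Then, for every $\gamma\ge0$ and all p.d. $Q$ and $B$, there is a unique pair $(A,a)$ such that

$$\tilde\eta(y,x)=A\,s(y,x)-a-\frac{w(y)}{f(y|x)}\,[g(y)-\Pi g(y)],\qquad g=A\bar s-a,\tag{6}$$

satisfies (2), the last term being zero where $w=0$. We have $V(\gamma)=E_\theta\|\tilde\eta\|_Q^2$, and every minimizing sequence in (3) converges to $\tilde\eta$ in $L^2(F_\theta)$. For $\gamma=0$, $\tilde\eta$ does not depend on $Q$ or $B$, and its variance matrix is the inverse of

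$$J_0=J-\int\bar s\,\bar s'\,w\,d\lambda-\frac{dd'}{1-W},\qquad d=\int\bar s\,w\,d\lambda.\tag{7}$$

As an illustration, let $y=\alpha+x'\beta+\sigma e$, with $x$ and $e$ independent standard normal and $\beta\neq0$. Put $\tau^2=\|\beta\|^2/\sigma^2=R^2/(1-R^2)$, and compute at $\alpha=0$, $\sigma=1$. If $\tau\ge1$ then $w=0$. Otherwise $W=1-\tau^2$, and $w$ is $W$ times the $N(0,W)$ density.

For the slope in the direction of $\beta$, the intercept and the scale, $\bar s$ equals $-\tau$, $y$ and $y^2-W$ respectively. For the other slopes it is zero. Hence $J_0$ is diagonal, and the best efficiencies compatible with a zero PIF are

$$1-W,\qquad 1-W^2,\qquad 1-W^3,\qquad\text{where } W=\max\Big\{0,\frac{1-2R^2}{1-R^2}\Big\}.\tag{8}$$

The other slopes suffer no loss. At $R^2=0.4$ the three efficiencies are 67, 89 and 96 percent.

The correction in (6) is additive and involves an inverse density. Proposition 6 of Peracchi (1988) proposes instead to multiply $As-a$ by a weight depending on $y$; the first order condition used there lacks the factor $1/f(y|x)$. In the example with $R^2\ge1/2$, such a score has a bounded PIF and therefore differs from $J^{-1}s$. By (4) it is not optimal. Proposition 4 also shows that, under the rank condition, there is no positive lower bound on $\gamma$.

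When $w$ vanishes, the conclusion of Proposition 3(i) holds without normality.

PROPOSITION 5: In a regular conditional model with known $H$, an oracle estimator exists if $w=0$ almost everywhere for every $\theta\in\Theta$.

This covers linear regression with normal errors on the set $\beta\ne0$, if the regressors have finite variance and no non-trivial linear combination of them is sub-Gaussian. It also covers the Probit model with normal regressors, on the set where the index has variance above one. There the gross errors are misclassifications.

Finally, let $\{x_t\}$ be a stationary and invertible Gaussian ARMA process with parameter $\theta=(\mu,\vartheta)$, mean $\mu$ and autocovariances $r(k)=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{ik\omega}g(\omega,\vartheta)\,d\omega$. Assume that the information per observation,

$$J=\operatorname{diag}\Big[\,1/g(0),\ (4\pi)^{-1}\int\dot g\dot g'/g^2\,\Big],\qquad \dot g=\partial g/\partial\vartheta,$$

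is p.d. A score $\eta$ is now a bounded function of finitely many consecutive observations. It is normalized if $E_\theta\eta=0$ and $(\partial/\partial\theta')E_\theta\eta=I_p$, with $\eta$ held fixed. The asymptotic variance of the corresponding M-estimator is the long-run variance of $\eta$.

Suppose that each observation is replaced by $\xi$, independently, with a small probability. The influence functional of Martin and Yohai (1986) is then $IF_\eta(\xi)=\sum_j\eta_{\{j\}}(\xi)$. Let $R^2$ be the squared multiple correlation of $x_0$ with all the other observations. By Kolmogorov's interpolation formula, $(1-R^2)^{-1}=(2\pi)^{-2}\int g\int g^{-1}$.

PROPOSITION 6: Let $0<\gamma<\infty$, and consider the normalized scores with $\sup_\xi\|IF_\eta(\xi)\|\le\gamma$. If $R^2>1/2$, their asymptotic variance can be made arbitrarily close to $J^{-1}$. If $R^2<1/2$, it is bounded away from $J^{-1}$.

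For an AR(1) or MA(1) process, the threshold is reached when the coefficient has absolute value $3^{-1/2}\approx0.577$.

## 6. Final remarks

A gross error that leaves part of an observation intact also leaves evidence about itself. When the components are sufficiently dependent, this evidence is enough to remove the effect of independent errors at no first order cost.

The results have limits. Independence between the errors and the clean data is essential to the proofs, except for the stray rows. The scores exploit regions of low probability, much as in problems of irregular identification [Khan and Tamer (2010)], so the approach to efficiency may be slow. We make no claim about finite samples or computation. Proposition 5 assumes that $H$ is known. Proposition 6 concerns influence functionals and asymptotic variances only, and leaves the case $R^2=1/2$ open. Below the threshold, we have computed the exact price only for a single pattern.

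## Appendix

PROOF OF PROPOSITION 1: Let $K_1\subset K_2\subset\cdots$ be non-empty compact subsets of $\Theta$ whose interiors cover $\Theta$. Write $\varepsilon=\varepsilon(c)$, and let $\mathcal C_j$ be the set of pairs $(\theta,c)$ with $\theta\in K_j$ and $1-\varepsilon\ge1/j$. Statements in probability are uniform over $\mathcal C_j$ for each fixed $j$. Stray rows change the sample average of a bounded function by $o(N^{-1/2})$, so they are absorbed in the remainders. In the expansions, $z_n$ denotes a row before any stray change.

*Step 1: scores.* For every $k\ge1$ there is a vector $\eta_k$ of blind families which, at all $\theta$, satisfies (2) and

$$E_\theta\|\eta_k-J^{-1}s\|^2\le4^{-k}.\tag{9}$$

To see this, fix $\theta_0$. By (B), choose a vector $\psi$ of blind families that is close to $s_+$ at $\theta_0$. The matrix $M(\theta)=E_\theta\psi s_+'$ is continuously differentiable, and $M(\theta_0)$ is close to $\operatorname{diag}(1,J)$. The last $p$ components of $M^{-1}\psi$ satisfy (2). They satisfy (9) strictly at $\theta_0$, and hence near $\theta_0$. Conditions (2) and (9) are convex, and blind families are stable under multiplication by continuously differentiable functions of $\theta$. A smooth locally finite partition of unity on $\Theta$ gives $\eta_k$.

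*Step 2: a consistent estimator.* For bounded $\phi$, let $\phi_N$ be its sample average, and $e(\theta,c)$ the expectation of $\phi_N$ without stray rows. If $\phi$ is blind at $\theta$, then $e(\theta,c)=(1-\varepsilon)E_\theta\phi$. Moreover $e(\cdot,c)$ is continuous, uniformly in $c$ and $N$, by the $L^1$ continuity of $f$.

Apply (A), scaled so that $E_{\theta_1}\phi=1$, on the compact set $\{(\theta_1,\theta_2)\in K_j^2:\|\theta_1-\theta_2\|\ge1/j\}$. A finite subcover gives a bounded vector $\phi$ such that, for pairs in $\mathcal C_j$,

$$\|\theta_1-\theta_2\|\ge1/j\quad\Longrightarrow\quad\|e(\theta_1,c_1)-e(\theta_2,c_2)\|>1/(2j).$$

In a dense sequence in $K_j$, take the first point $t$ such that $\|\phi_N-e(t,c_1)\|<1/(4j)$ for some $c_1$ with $(t,c_1)\in\mathcal C_j$. By Chebyshev's inequality, $\|\phi_N-e(\theta,c)\|<1/(4j)$ with probability tending to one. On that event $t$ exists and is within $1/j$ of $\theta$. Letting $j$ increase slowly with $N$ gives an estimator $\tilde\theta$ that is consistent uniformly on every $\mathcal C_j$.

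*Step 3: M-estimators.* Fix $k$ and let $\Psi_k(t)$ be the sample average of $\eta_k(\cdot,t)$. The vectors $\eta_k(z_n,\theta)$ are independent, bounded and centered, so $\Psi_k(\theta)=O_p(N^{-1/2})$. By (2), the derivative of $\eta_k$ at $\theta$ has mean $-I_p$ on clean rows. By blindness it has mean zero on selected rows. Hence

$$\partial\Psi_k(\theta)=-(1-\varepsilon)I_p+o_p(1).$$

The derivative of $\eta_k$ is uniformly continuous in the sup-norm on compact sets. So, with probability tending to one, $t\mapsto t+\Psi_k(t)/(1-\varepsilon)$ maps a ball of fixed radius around $\theta$ into itself, with Lipschitz constant at most 1/2. Then $\Psi_k$ has a unique root in the ball, at distance $O_p(N^{-1/2})$ from $\theta$. With probability tending to one, it is the root nearest to $\tilde\theta$. Call the nearest root $\hat\theta_k$, using $\tilde\theta$ if there is no unique one. Expanding $\Psi_k$ gives

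$$N^{1/2}(\hat\theta_k-\theta)=(1-\varepsilon)^{-1}N^{-1/2}\sum_n\eta_k(z_n,\theta)+o_p(1).\tag{10}$$

Also, $\hat\varepsilon=1+p^{-1}\operatorname{trace}\partial\Psi_1(\tilde\theta)$ satisfies $\hat\varepsilon-\varepsilon=o_p(1)$.

*Step 4: selection.* Choose decreasing $\delta_k>0$ such that $2\delta_k\|\eta_k(z,\theta)\|^2\le4^{-k}$ for all $z$ and all $\theta\in K_k$. Let $k_N\to\infty$ so slowly that the following event has probability tending to one, uniformly on $\mathcal C_{k_N}$: $|\hat\varepsilon-\varepsilon|\le\delta_{k_N}/2$, and the remainder in (10) is at most $1/k_N$ for every $k\le k_N$.

Let $\hat k$ be the largest $k\le k_N$ with $\hat\varepsilon\le\delta_k$, or 1 if there is none. Put $\hat\theta=\hat\theta_{\hat k}$. On the above event, either $\hat k=1$ or $\varepsilon\le2\delta_{\hat k}$. Define

$$\Delta_k=N^{-1/2}\Big[\sum_n\eta_k(z_n,\theta)-\sum_{n\text{ not selected}}J^{-1}s(z_n^*,\theta)\Big].$$

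If $\theta\in K_j$, $k\ge j$ and $\varepsilon\le2\delta_k$, then $E\|\Delta_k\|^2\le2\cdot4^{-k}$ by (9) and the choice of $\delta_k$. So, for $l\ge j$,

$$E\sum_{k\ge l:\ \varepsilon\le2\delta_k}\|\Delta_k\|^2\le3\cdot4^{-l}.\tag{11}$$

The finitely many $\Delta_k$ with $k\le j$ are $O_p(1)$. Hence $\Delta_{\hat k}=O_p(1)$, and (10) gives root-$N$ consistency.

If $\varepsilon\to0$, then $\hat k\to\infty$ in probability, and (11) gives $\Delta_{\hat k}=o_p(1)$. The selected rows contribute a term with variance $O(\varepsilon)$ to the right side of (1). Thus (1) holds. ∎

PROOF OF PROPOSITION 2: *(a) implies (b).* In $L^2(F_\theta)\times\prod_SC_0(\mathbb R^S)$, consider the subspace of elements $(\phi,(\phi_S)_S)$ with $\phi$ continuous, compactly supported and centered. A continuous linear functional that vanishes on this subspace is given by some $h\in L^2(F_\theta)$ and finite signed measures $-\nu_S$, with

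$$E_\theta\,\phi h=\sum_S\int\phi\,d(\nu_S\otimes F_T)$$

for all such $\phi$. It follows that $h$ minus a constant satisfies (5). By (a), the functional vanishes at $(s_i,0)$ for each component $s_i$ of $s$. By the Hahn–Banach theorem there are centered vectors $\phi$ with $\phi\to s$ in $L^2$ and $\phi_S\to0$ uniformly. Take $\eta=(E_\theta\phi s')^{-1}\phi$ and use (4).

*(b) implies (a).* By (4) there are bounded $\eta\to J^{-1}s$ in $L^2$ whose PIFs tend to zero uniformly. For $h$ as in (5), $E_\theta\,\eta h=\sum_S\int\eta_S\,d\nu_S\to0$.

*(a) implies (c).* Take the vector $\phi$ found above at $\theta_0$, and put $\eta=(E_\theta\phi s')^{-1}(\phi-E_\theta\phi)$ for $\theta$ near $\theta_0$. Its PIFs are continuous in $\theta$ in the sup-norm. Gluing as in Step 1 gives scores $\eta_k$ that satisfy (2), (9) and $\|(\eta_k)_S\|\le4^{-k}$ everywhere.

Redefine $\mathcal C_j$ by $\theta\in K_j$ and $\varepsilon\le jN^{-1/2}$. The contamination now changes averages of bounded functions by $O(N^{-1/2})$. So Step 2 works for large $N$ with any bounded $\phi$ such that $E_{\theta_1}\phi=1$ and $E_{\theta_2}\phi=0$, and Step 3 again gives (10). On $\mathcal C_k$, the vector

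$$N^{-1/2}\sum_n[\eta_k(z_n,\theta)-J^{-1}s(z_n^*,\theta)]$$

has a mean of norm at most $k4^{-k}$, and total variance at most $4^{-k}+o(1)$. Letting $k$ increase slowly with $N$ gives a local oracle estimator.

*(c) implies (a).* If (a) fails, there are a component $\ell=(J^{-1}s)_i$ and a contamination score $h$ with $E_\theta\,\ell h=4$. Let $\nu_S^\pm$ be the Jordan parts of the measures in (5). Select rows independently, drawing pattern and value from the sub-probability $N^{-1/2}\nu^\pm$, and call the resulting row distribution $P^\pm$. For large $N$,

$$P^+-P^-=N^{-1/2}(h-E_\theta h)F_\theta,\qquad P^-\ge F_\theta/2.$$

The likelihood ratio of the two samples therefore has second moment at most $C=\exp(2E_\theta h^2)$. An event with probability $\delta$ under $P^-$ has probability at most $(C\delta)^{1/2}$ under $P^+$.

Choose a bounded centered $\phi$ with $E_\theta(\phi-\ell)^2\le\delta$ and $E_\theta\,\phi h\ge3$. Put $b^\pm=\sum_S\int\phi_S\,d\nu_S^\pm$, so that $b^+-b^-\ge3$. For a local oracle estimator we have, under $P^\pm$,

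$$N^{-1/2}\sum_n\phi(z_n)-N^{1/2}(\hat\theta-\theta)_i=b^\pm+N^{-1/2}\sum_n(\phi-\ell)(z_n^*)+o_p(1).$$

The left side is a function of the observed sample. For large $N$, the event that it exceeds $b^-+3/2$ has probability at most $\delta$ under $P^-$, and at least $1-\delta$ under $P^+$. So $1-\delta\le(C\delta)^{1/2}$, which is false for small $\delta$. ∎

PROOF OF PROPOSITION 3: We use operators $L=\partial_v+\ell(z)$, with $v\in\mathbb R^m$ and $\ell$ affine, acting on generalized functions. For $v$ vanishing on $S$, define

$$L(S,v,\theta)=\partial_v-\partial_v\log f_T(\cdot,\theta).$$

The case $S=\emptyset$ is allowed. For a polynomial $q$ and a finite measure $\nu$ on $\mathbb R^S$,

$$L(S,v,\theta)\,[q\cdot(\nu\otimes F_T)]=(\partial_vq)\cdot(\nu\otimes F_T).\tag{12}$$

Gaussian scores are quadratic, so $L(S,v,\theta)^3$ annihilates both $\nu\otimes F_T$ and its derivatives with respect to $\theta$.

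*Products.* The commutator of two operators $L$ and $\tilde L$ of the above form is a constant $b$. Hence $L^{j+1}\tilde L=\tilde LL^{j+1}+(j+1)bL^j$, and $L^ju=0$ implies $L^{j+1}\tilde Lu=0$. Given $L_1,\dots,L_r$, put

$$D=L_r^{n_r}\cdots L_1^{n_1},\qquad n_i=3+n_1+\dots+n_{i-1}.\tag{13}$$

Applying the last implication once for each factor to the right of $L_i^{n_i}$, we find that $Du=0$ whenever $L_i^3u=0$ for some $i$.

*Injectivity.* Fix $\theta$, and let $\mathcal E$ be the space of generalized functions $f^{1/2}g$ with $g$ tempered. It contains $hf$ for every $h\in L^2(F_\theta)$, and each $L$ maps it into itself. We claim that if $\rho_S^2>1/2$, then $L(S,v,\theta)$ is injective on $\mathcal E$ for some $v$.

Let $\Omega=\Sigma^{-1}$. The block $\Omega_{TT}$ is the inverse of the conditional variance of $z_T$ given $z_S$. Passing to canonical variables gives

$$\max_{v_T\ne0}\ \frac{v_T'\Omega_{TT}v_T}{v_T'\Sigma_{TT}^{-1}v_T}=\frac1{1-\rho_S^2}.\tag{14}$$

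So we can choose $v$, vanishing on $S$, with $b=\tfrac12v_T'\Omega_{TT}v_T-v_T'\Sigma_{TT}^{-1}v_T>0$. Now

$$L(f^{1/2}g)=f^{1/2}(\partial_v+\tilde\ell)g,\qquad\tilde\ell=\tfrac12\partial_v\log f-\partial_v\log f_T,\qquad\partial_v\tilde\ell=-b.$$

Take affine coordinates $(t,u)$ with $t=-\tilde\ell/b$ and $\partial_vu=0$. Then $\partial_v+\tilde\ell=\partial_t-bt$, whose kernel consists of the generalized functions $g=e^{bt^2/2}\otimes k(u)$.

Apply such a $g$ to the test function $\phi_1(t-n)\phi_2(u)$, with $\phi_1\ge0$ and $\phi_1\neq 0$. The result is $\langle k,\phi_2\rangle$ times a number that grows faster than any power of $n$. A tempered $g$ allows only polynomial growth. So $k=0$, and the claim follows.

*Condition (B).* Fix $\theta_0$, and for each $S\in\mathcal S$ choose $v_S$ as in the claim at $\theta_0$. Let $D_\theta$ be the product (13) of the operators $L(S,v_S,\theta)$, and $D_\theta^t$ its formal transpose. For $\phi\in C_c^\infty(\mathbb R^m)$ put $\psi(\cdot,\theta)=D_\theta^t\phi$. This function is smooth in $(z,\theta)$, with support in that of $\phi$.

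For any point mass $\nu$, $D_\theta$ annihilates $\nu\otimes F_T$ and its $\theta$-derivatives. Thus

$$\int\psi(\xi,z_T,\theta)\,f_T\,dz_T=0,\qquad\int\psi(\xi,z_T,\theta)\,\frac{\partial f_T}{\partial\theta}\,dz_T=0.$$

Differentiating the first identity and using the second shows that $\psi$ is a blind family.

If $h\in L^2(F_{\theta_0})$ is orthogonal to all these $\psi(\cdot,\theta_0)$, then $D_{\theta_0}(hf)=0$. Each factor of $D_{\theta_0}$ maps $\mathcal E$ injectively into itself, so $h=0$.

*Condition (A).* Let $\theta_1\ne\theta_2$ have densities $f_1$ and $f_2$, and let $\Omega$ refer to $\theta_1$. Since $\rho_S>0$, for each $S$ there is a $v_S$ vanishing on $S$ with $(\Omega v_S)_S\ne0$. There is also a $v_0$ with $\partial_{v_0}\log(f_1/f_2)\not\equiv0$. Form the product (13) from all the $L(S,v_S,\theta_1)$, all the $L(S,v_S,\theta_2)$, and $L(\emptyset,v_0,\theta_2)$.

Each factor sends $qf_1$ to $(\partial_vq+\hat\ell q)f_1$, where $\hat\ell$ is affine and not identically zero. Indeed, for $S\neq\emptyset$ it depends on $z_S$. Comparing degrees shows that $\partial_vq+\hat\ell q\ne0$ for every polynomial $q\ne0$. Hence $Df_1\ne0$, whereas $Df_2=0$. Choose a test function $\phi$ with $\langle Df_1,\phi\rangle>0$. Then $D^t\phi$ satisfies (A).

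Part (i) now follows from Proposition 1 and from Step 1 of its proof.

*Part (ii).* Let $G_k$ be the uniform distribution on a unit cube in $\mathbb R^S$ whose center is at distance $k^2$ from $\mu_S$. Let $h_k$ be the density of $G_k\otimes F_T$ with respect to $F_\theta$. Then $E_\theta h_k^2$ is the integral of $f_T^2/f$ over the set where $z_S$ lies in the cube. The part of $\log(f_T^2/f)$ that is quadratic in $z_T$ is

$$-z_T'\big(\Sigma_{TT}^{-1}-\tfrac12\Omega_{TT}\big)z_T,$$

which is negative definite by (14). So $h_k\in L^2(F_\theta)$.

Select each row independently with probability $k^{-1}N^{-1/2}$, and insert a draw from $G_k$. The path $1+t(h_k-1)$, $t\ge0$, is differentiable in quadratic mean at zero, by dominated convergence. The $\mu$-block of $J^{-1}s$ is $z-\mu$. By Le Cam's third lemma [van der Vaart (1998), Example 6.7 and Lemma 25.14], an efficient estimator satisfies

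$$N^{1/2}(\hat\mu-\mu)\xrightarrow{d}N(b_k,\Sigma),\qquad b_k=k^{-1}E_\theta(z-\mu)h_k,\qquad\|b_k\|=k.$$

Let $k$ increase slowly with $N$. With probability tending to one, at most $2N^{1/2}/k$ rows are selected and $N^{1/2}\|\hat\mu-\mu\|\ge k/2$. For some realization of the contamination, the conditional probability of this event is at least as large. So the estimator is fragile.

*Part (iii).* If $\rho_S^2\le1/2$ at a point of $\Theta$, shrinking $\Sigma_{ST}$ slightly gives a point of $\Theta$ with $\rho_S^2<1/2$. A local oracle estimator would be efficient and not fragile there, contrary to (ii). Sufficiency is (i). ∎

PROOF OF PROPOSITION 4: Define $Ug=g(y)w(y)/f(y|x)$. By the Cauchy–Schwarz inequality, for $\eta\in L^2(F_\theta)$ the function $\bar\eta$ exists almost everywhere on $\{w>0\}$ and belongs to $L^2(w\,d\lambda)$. Direct calculation gives

$$E_\theta(Ug)^2=\int g^2w\,d\lambda,\qquad E_\theta\,\eta\,Ug=\int\bar\eta\,g\,w\,d\lambda.$$

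So $U$ is an isometry of $L^2(w\,d\lambda)$ into $L^2(F_\theta)$, with adjoint $U^*\eta=\bar\eta$.

The blind functions are dense in $\ker U^*$. Indeed, let $h$ be orthogonal to $\phi-\bar\phi$ for all bounded $\phi$. Then $hf=E_H(hf)=\nu(y)$ almost everywhere. Since $E_\theta h^2=\int\nu^2E_Hf^{-1}d\lambda$ is finite, $\nu$ vanishes where $w$ does, and $h=U(\nu/w)$.

Put $s_0=s_+-U\bar s_+$, whose components lie in $\ker U^*$. By the rank condition, $\Lambda=E_\theta s_0s_0'$ is p.d. With $C=(-a,A)$, formula (6) reads $\tilde\eta=Cs_0+U\,\Pi(C\bar s_+)$, and (2) becomes

$$C\Lambda+\int\Pi(C\bar s_+)\,\bar s_+'\,w\,d\lambda=(0,I_p).$$

The projection $\Pi$ is Lipschitz, and monotone in the metric of $Q$. So the left side is continuous and strongly monotone in $C$, for the inner product $\operatorname{trace}(C_1'QC_2)$. The equation therefore has exactly one solution.

Let $\eta$ be feasible in (3). By (2), $E_\theta(\eta-\tilde\eta)'QCs_+=0$. Since $U^*\tilde\eta=\Pi g$, the projection inequality gives

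$$E_\theta(\eta-\tilde\eta)'Q\tilde\eta=-\int(\bar\eta-\Pi g)'Q(g-\Pi g)\,w\,d\lambda\ge0.$$

Hence

$$E_\theta\|\eta\|_Q^2\ge E_\theta\|\tilde\eta\|_Q^2+E_\theta\|\eta-\tilde\eta\|_Q^2.$$

It remains to approximate $\tilde\eta$ by feasible scores. Let $u(y)=\Pi g(y)$ where $w>0$ and $g$ is defined, and $u=0$ elsewhere. Then $u$ is bounded and is its own PIF. The components of $\tilde\eta-u$ lie in $\ker U^*$, so $\tilde\eta-u$ is a limit of blind vectors $\psi_i$. Fix a blind $\chi$ so close to $s_0$ that $E_\theta\chi s_+'$ is non-singular. There are matrices $C_i\to0$ such that $u+\psi_i+C_i\chi$ satisfies (2). These scores are feasible and converge to $\tilde\eta$.

For $\gamma=0$ we have $\tilde\eta=(0,I_p)\Lambda^{-1}s_0$. Its variance is the lower right block of $\Lambda^{-1}$, where $\Lambda=\operatorname{diag}(1,J)-\int\bar s_+\bar s_+'w\,d\lambda$. Partitioned inversion gives (7). ∎

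PROOF OF PROPOSITION 5: Since $H$ is fixed, blindness does not depend on $\theta$, and each blind function is a constant blind family. When $w=0$, $\ker U^*$ is all of $L^2(F_\theta)$. The density argument of the previous proof, which did not use the rank condition, gives (B).

If (A) fails for $\theta_1\neq\theta_2$, then $E_{\theta_1}=kE_{\theta_2}$ on the linear space of blind functions, for some $k\ge0$. Testing with $\phi-\bar\phi$ gives

$$f(y|x,\theta_1)-kf(y|x,\theta_2)=\nu(y)$$

almost everywhere. Where $\nu>0$, the first density is bounded below in $x$, so $w>0$ at $\theta_1$. Where $\nu<0$, the same holds at $\theta_2$. Therefore $\nu=0$ almost everywhere, $k=1$ and $\theta_1=\theta_2$, a contradiction. Proposition 1 applies. ∎

PROOF OF PROPOSITION 6: Write $\langle\cdot,\cdot\rangle_*$ for long-run covariance and $\|\cdot\|_*$ for the associated seminorm. The correlation between functions of two jointly Gaussian vectors is at most their largest canonical correlation [Kolmogorov and Rozanov (1960)]. As autocovariances decay geometrically, $\|\cdot\|_*$ is bounded by a multiple of the $L^2$ norm on functions of any fixed window.

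*The case $R^2>1/2$.* For a vector $b(\omega)=\sum_kb_ke^{ik\omega}$ of real even trigonometric polynomials, consider

$$\sum_kb_k[(x_0-\mu)(x_k-\mu)-r(k)].$$

The mean of this function has derivative zero in $\mu$ and $(2\pi)^{-1}\int b\dot g'$ in $\vartheta$. Its long-run variance is $\pi^{-1}\int bb'g^2$, and it is uncorrelated with every $x_t$. Let $b$ approximate $\dot g/(2g^2)$ uniformly, adjoin $x_0-\mu$, and normalize. This gives a centered polynomial vector $\eta^0$ with long-run variance as close as desired to $J^{-1}$.

Take a window $\{-n,\dots,n\}$ that contains the arguments of $\eta^0$, and in which the squared multiple correlation of $x_0$ exceeds 1/2. Let $F$ and $f$ refer to this window, and let $F_{-j}$ and $f_{-j}$ omit $x_j$. We show below that

$$hF=\sum_j\nu\otimes F_{-j},\quad h\in L^2(F)\qquad\Longrightarrow\qquad\nu=0.\tag{15}$$

Given (15), the Hahn–Banach argument of Proposition 2, applied to the pairs $(\phi,IF_\phi)$, yields bounded centered $\phi$ with $\phi\to\eta^0$ in $L^2$ and $IF_\phi\to0$ uniformly. The normalizing matrix and the long-run variance are continuous in $L^2(F)$, so the assertion follows.

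To prove (15), note that $\nu$ has no atoms, because $hF$ gives no mass to hyperplanes. For each $j\ne0$ there is a $v_j$, vanishing on $\{0,j\}$, with $\partial_{v_j}\log(f_{-0}/f_{-j})\not\equiv0$. Otherwise $f_{-0}=k(x_0,x_j)f_{-j}$, and integrating over $x_j$ would show that $x_0$ is independent of the coordinates outside $\{0,j\}$. But $r(l)\ne0$ for some $1\le l\le n$, and one of $\pm l$ differs from $j$.

Let $D$ be the product (13) of the operators $L(\{j\},v_j,\theta)$, $j\neq0$. It annihilates all terms in (15) with $j\ne0$. By the degree argument used for (A),

$$D(hf)=q\cdot(\nu\otimes F_{-0})$$

for a non-zero polynomial $q$. This generalized function lies in $\mathcal E$. By (12) it is annihilated by a power of $L(\{0\},v,\theta)$, which is injective on $\mathcal E$ for a suitable $v$. So it is zero. Thus $\nu$ is concentrated on the finite set where $q(x_0,\cdot)\equiv0$. Having no atoms, it vanishes.

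*The case $R^2<1/2$.* Let $\eta$ be the $\mu$-component of a score in the class, and put $\zeta=\eta-(x_0-\mu)$. Let $X$ be the centered vector of observations in its window, with variance $\Sigma$. Regressing each $x_t$ on $X$ and summing over $t$ gives

$$\langle\eta,x_0\rangle_*=g(0)\,\mathbf 1'\Sigma^{-1}E_\theta X\eta=g(0)\,\frac{\partial}{\partial\mu}E_\theta\eta=g(0).$$

Hence $\|\zeta\|_*^2=\|\eta\|_*^2-g(0)$.

Let $G$ be uniform on a unit interval with midpoint $\mu+\gamma+1$. Let $h_j$ be the density of $G$ at $x_j$, divided by the conditional density of $x_j$ given all other observations. It is a function of $x_j$ and its interpolator $\hat x_j$, and is square integrable by the calculation in Proposition 3(ii). The Gaussian process $(x_j,\hat x_j)$ has geometrically decaying covariances, so $\|h_0\|_*<\infty$.

Since $E_\theta\,\zeta h_j=\int\zeta_{\{j\}}\,dG$, we obtain

$$\langle\zeta,h_0\rangle_*=\int IF_\eta\,dG-(\gamma+1)\le-1.$$

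By the Cauchy–Schwarz inequality, $\|\eta\|_*^2\ge g(0)+\|h_0\|_*^{-2}$. This bound does not depend on $\eta$ or on its window. ∎
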